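# Local convergence of distributed EM in sensor networks with faulty transducers: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the diffusion-averaging distributed Expectation-Maximization (DA-DEM) algorithm of Silva Pereira, López-Valcarce and Pagès-Zamora, and give a short, self-contained proof of its local convergence theorem. The setting is the original one: a symmetric consensus matrix, stepsizes $\rho/(k+\rho-1)$, E-step outputs in $[0,1]$, and a fixed point of centralized EM whose Jacobian has spectral radius below one. The theorem states that the network average converges to this point if it is close enough to it at a late enough iteration. We treat the stepsize as one more state variable, and show that the maximum of the error and a multiple of the stepsize contracts at every iteration near the fixed point. This one inequality keeps the iterates near the fixed point, proves convergence, and gives a polynomial rate at every node.

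*Keywords:* Consensus averaging, distributed estimation, expectation-maximization, local convergence, Lyapunov functions, wireless sensor networks.

## 1. Introduction

A node of a wireless sensor network whose transducer has failed may go on reporting pure noise. If the failures are regarded as hidden variables, the sensed parameter can be estimated with the Expectation-Maximization (EM) algorithm [1], but each iteration then needs averages over the whole network. The DA-DEM algorithm of Silva Pereira, López-Valcarce and Pagès-Zamora [2] replaces these averages by one exchange among neighbors per iteration, controlled by a vanishing stepsize.

The main result on DA-DEM is [2, Theorem 2]: a fixed point of centralized EM with a stable Jacobian also attracts the distributed iteration locally. Its proof has three stages. Consensus is obtained from an eigendecomposition and from asymptotics of gamma and hypergeometric functions. The network average is then written as a forced system with vanishing input. Finally, this system is analyzed by means of a Lyapunov equation, a quadratic remainder bound, and a case analysis on the last time at which the input dominates the state.

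Related recursions have been studied under other hypotheses. The distributed stochastic approximation results in [3] rely on a global Lyapunov function and a mean field that is continuous on the whole space, whereas the EM map has singularities. In [4], a variant of EM for the same sensor model is written as an average of local maps, a formulation that we also use. The local linear convergence obtained there concerns a different algorithm, with constant stepsize. For decentralized gradient descent with diminishing stepsizes, rates are derived under strong convexity in [5, 6] by estimating forced scalar recursions, a method going back to Chung [7]. For a map that contracts only locally, that method also needs an argument confining the iterates to the region of contraction.

The proof given here uses the fact that the DA-DEM stepsize obeys a stable recursion of its own. Since the disagreement among nodes is at most a constant times the stepsize, the forcing can be absorbed into the state. One Lyapunov inequality then gives both confinement and convergence, with no special functions, case analysis or lemma on forced recursions. Under the hypotheses of [2], which include E-step outputs lying in $[0,1]$, we recover the full theorem. We also obtain constants that are independent of the initialization, and a polynomial rate.

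The individual tools are classical. Bounding the disagreement by the stepsize is standard; see [3, Theorem 4], [8, Proposition 3], and [9, Appendix B] for a similar comparison of stepsizes. The norm adapted to the Jacobian comes from the usual proof of Ostrowski's theorem [10, Sec. 10.1]. Absorbing a perturbation into a Lyapunov function is also a familiar device, used for example in [11]. Our contribution is to combine these tools into a one-step argument for DA-DEM.

Sec. 2 recalls the model and the centralized iteration, and Sec. 3 the distributed one. The results are stated and discussed in Sec. 4, and Sec. 5 concludes. The proofs are in the two appendices and use no result from [2].

*Notation:* Vectors and matrices are in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{sr}(\cdot)$ for the spectral radius. The operator $\mathrm{vec}\{\cdot\}$ lists the upper triangular entries of a symmetric matrix. The all-ones vector of length $N$ is $\mathbf 1$, and $\boldsymbol J=\frac1N\mathbf 1\mathbf 1^T$.

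## 2. Problem statement and centralized EM estimator

Node $i\in\{1,\dots,N\}$ knows a regressor $\boldsymbol h_i\in\mathbb R^L$ and observes

$$y_i=a_i\boldsymbol h_i^T\boldsymbol x+w_i, \tag{1}$$

where the $a_i$ are Bernoulli with mean $p$, the $w_i$ are $\mathcal N(0,\sigma^2)$, and all of them are independent. The unknown is $\boldsymbol\theta=(\boldsymbol x,\sigma^2,p)$. The data are fixed throughout, so the analysis is deterministic.

The E-step computes the posterior probabilities of $a_i=1$,

$$\varphi_i(\boldsymbol\theta)=\frac{p\,e^{-(y_i-\boldsymbol h_i^T\boldsymbol x)^2/(2\sigma^2)}}{p\,e^{-(y_i-\boldsymbol h_i^T\boldsymbol x)^2/(2\sigma^2)}+(1-p)\,e^{-y_i^2/(2\sigma^2)}}. \tag{2}$$

A node with posterior probability $u$ contributes the statistic

$$\boldsymbol t_i(u)=\big(y_i^2,\;u,\;u\,y_i\boldsymbol h_i,\;u\,\mathrm{vec}\{\boldsymbol h_i\boldsymbol h_i^T\}\big)\in\mathbb R^P,\qquad P=\tfrac{L(L+3)}2+2. \tag{3}$$

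The M-step maps a statistic $\boldsymbol s=(s^y,s^a,\boldsymbol\psi,\mathrm{vec}\{\boldsymbol\Gamma\})$ to the estimate

$$\boldsymbol\theta(\boldsymbol s)=\big(\boldsymbol\Gamma^{-1}\boldsymbol\psi,\;\;s^y-\boldsymbol\psi^T\boldsymbol\Gamma^{-1}\boldsymbol\psi,\;\;s^a\big). \tag{4}$$

Centralized EM is thus the iteration $\boldsymbol s\mapsto g(\boldsymbol s)$, where

$$g=\frac1N\sum_{i=1}^N G_i,\qquad G_i(\boldsymbol s)=\boldsymbol t_i\big(\varphi_i(\boldsymbol\theta(\boldsymbol s))\big). \tag{5}$$

This is the map $g$ of [2, Eq. (19)]. Its domain $\mathcal D$ is the open set on which $\boldsymbol\Gamma$ is invertible and no denominator in (2) vanishes. The maps $\boldsymbol\theta(\cdot)$ and $G_i$ are smooth on $\mathcal D$.

## 3. The diffusion-averaging distributed EM estimator

The nodes communicate through a weight matrix $\boldsymbol W$, subject to the same condition as in [2].

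**Assumption 1.** *The matrix $\boldsymbol W$ is symmetric, $\boldsymbol W\mathbf 1=\mathbf 1$, and $\lambda\triangleq\mathrm{sr}(\boldsymbol W-\boldsymbol J)<1$.*

Node $i$ stores a statistic $\boldsymbol\phi_{i,k}\in\mathbb R^P$, with $\boldsymbol\phi_{i,0}=\mathbf 0$. At iteration $k\ge1$ it holds a posterior probability $\hat\varphi_{i,k}$, forms $\boldsymbol f_{i,k}=\boldsymbol t_i(\hat\varphi_{i,k})$, and updates

$$\boldsymbol\phi_{i,k}=\sum_{j=1}^N W_{ij}\big((1-\alpha_k)\boldsymbol\phi_{j,k-1}+\alpha_k\boldsymbol f_{j,k}\big), \tag{6}$$

with stepsize

$$\alpha_k=\frac{\rho}{k+\rho-1}\in(0,1],\qquad \rho>0. \tag{7}$$

The values $\hat\varphi_{i,1}$ come from the initialization. Afterwards, the local M-step and E-step give $\hat\varphi_{i,k+1}=\varphi_i(\boldsymbol\theta(\boldsymbol\phi_{i,k}))$, so that

$$\boldsymbol f_{i,k+1}=G_i(\boldsymbol\phi_{i,k})\qquad\text{whenever }k\ge1\text{ and }\boldsymbol\phi_{i,k}\in\mathcal D. \tag{8}$$

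If $\boldsymbol\phi_{i,k}\notin\mathcal D$, we allow the node to use any value in $[0,1]$. The analysis in [2, Appendix A] takes for granted that the $\hat\varphi_{i,k}$ are probabilities, and we record this explicitly.

**Assumption 2.** *For all $i$ and $k$, $\hat\varphi_{i,k}\in[0,1]$.*

For nonnegative weights, such as the Metropolis weights used in [2], this holds automatically once it holds for $k=1$. Indeed, (6) then keeps the local estimates of $p$ in $[0,1]$, and (2) returns values in $[0,1]$. For signed weights it is a condition on the run, both here and in [2].

Let $\bar{\boldsymbol\phi}_k$ and $\bar{\boldsymbol f}_k$ denote the averages of $\boldsymbol\phi_{i,k}$ and $\boldsymbol f_{i,k}$ over the nodes. Because $\mathbf 1^T\boldsymbol W=\mathbf 1^T$, averaging (6) gives

$$\bar{\boldsymbol\phi}_{k+1}=(1-\alpha_{k+1})\bar{\boldsymbol\phi}_k+\alpha_{k+1}\bar{\boldsymbol f}_{k+1}. \tag{9}$$

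## 4. Local convergence analysis

We first bound the distance from each node to the average. The following result, proved in Appendix A, is a quantitative form of [2, Theorem 1].

**Theorem 1.** *Under Assumptions 1 and 2, and with stepsize (7), there is a constant $C>0$, depending only on the data, $\lambda$ and $\rho$, such that*

$$\|\boldsymbol\phi_{i,k}-\bar{\boldsymbol\phi}_k\|\le C\alpha_k\qquad\text{for all }i\text{ and all }k\ge1. \tag{10}$$

The disagreement is what separates $\bar{\boldsymbol f}_{k+1}$ from $g(\bar{\boldsymbol\phi}_k)$, so (10) says that the perturbation of the EM map is controlled by $\alpha_k$. Now (7) implies

$$\alpha_{k+1}=\Big(1-\frac{1}{k+\rho}\Big)\alpha_k. \tag{11}$$

Near a stable fixed point, the unperturbed error also shrinks by a factor of the form $1-\mathrm{const}/(k+\rho)$. The error and the stepsize can therefore be treated as two coordinates of one contracting state. This leads to the main result, proved in Appendix B.

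**Theorem 2.** *Let Assumptions 1 and 2 hold, with stepsize (7). Let $\bar{\boldsymbol\phi}_\star\in\mathcal D$ be a fixed point of $g$ at which the Jacobian $\boldsymbol B$ of $g$ satisfies $\mathrm{sr}(\boldsymbol B)<1$. Fix any $q$ with $\mathrm{sr}(\boldsymbol B)<q<1$, and set $\gamma=\min\{1,\rho(1-q)\}$. Then there are an integer $k_1$ and a constant $\delta>0$, independent of the initialization, such that*

$$\|\bar{\boldsymbol\phi}_k-\bar{\boldsymbol\phi}_\star\|\le\delta\ \text{ for some }k\ge k_1\quad\Longrightarrow\quad\lim_{n\to\infty}\bar{\boldsymbol\phi}_n=\bar{\boldsymbol\phi}_\star. \tag{12}$$

*In that case, moreover, $\max_i\|\boldsymbol\phi_{i,n}-\bar{\boldsymbol\phi}_\star\|=O(n^{-\gamma})$.*

Implication (12) is the conclusion of [2, Theorem 2]. As in that theorem, only the average is required to be near $\bar{\boldsymbol\phi}_\star$, and $\rho>0$ is arbitrary. Since $\boldsymbol\theta(\cdot)$ is smooth on $\mathcal D$, the parameter estimates of all nodes converge to the centralized estimate $\boldsymbol\theta(\bar{\boldsymbol\phi}_\star)$, also at rate $O(n^{-\gamma})$.

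The proof uses the maps $G_i$ only on a fixed ball around $\bar{\boldsymbol\phi}_\star$. In contrast with [2, Lemma 1], it needs no continuity property of these maps along the rest of the trajectory, which may approach their singularities.

### 4.1. Effect of parameter $\rho$

If $\rho\,(1-\mathrm{sr}(\boldsymbol B))>1$, one may take $q=1-1/\rho$, and the rate in Theorem 2 is $O(1/n)$. For smaller $\rho$, every exponent below $\rho\,(1-\mathrm{sr}(\boldsymbol B))$ is obtained. On the other hand, the disagreement bound (10) behaves like $C\rho/k$, and by (A.2) below $C\rho$ increases with both $\rho$ and $\lambda$. These are only upper bounds, but they agree with the tradeoff observed numerically in [2, Sec. 6.1]: a larger $\rho$ speeds up the average and delays consensus.

## 5. Conclusion

The local convergence theorem for DA-DEM follows from a geometric-series bound on the disagreement and a single Lyapunov inequality in which the stepsize is part of the state. Under the original hypotheses, the same inequality gives uniform constants and a rate at every node. As in [2], fixed points whose Jacobian has an eigenvalue of modulus one are not covered.

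## Appendix A. Proof of Theorem 1

Let $\boldsymbol Z_k$ and $\boldsymbol F_k$ be the $N\times P$ matrices with rows $(\boldsymbol\phi_{i,k}-\bar{\boldsymbol\phi}_k)^T$ and $\boldsymbol f_{i,k}^T$. By (3) and Assumption 2, $\|\boldsymbol F_k\|_F\le M\triangleq(\sum_i\|\boldsymbol t_i(1)\|^2)^{1/2}$. Assumption 1 gives $\|\boldsymbol W-\boldsymbol J\|=\lambda$ and $(\boldsymbol I-\boldsymbol J)\boldsymbol W=\boldsymbol W-\boldsymbol J=(\boldsymbol W-\boldsymbol J)(\boldsymbol I-\boldsymbol J)$. Applying $\boldsymbol I-\boldsymbol J$ to the matrix form of (6) therefore yields

$$\boldsymbol Z_k=(\boldsymbol W-\boldsymbol J)\big((1-\alpha_k)\boldsymbol Z_{k-1}+\alpha_k\boldsymbol F_k\big), \tag{A.1}$$

so that $\|\boldsymbol Z_k\|_F\le\lambda\|\boldsymbol Z_{k-1}\|_F+M\alpha_k$. For $0\le j<k$, (7) gives $\alpha_{k-j}/\alpha_k=1+j\alpha_{k-j}/\rho\le1+j/\rho$. Since $\boldsymbol Z_0=\mathbf 0$,

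$$\|\boldsymbol Z_k\|_F\le M\sum_{j=0}^{k-1}\lambda^j\alpha_{k-j}\le C\alpha_k,\qquad C\triangleq M\sum_{j=0}^\infty\Big(1+\frac j\rho\Big)\lambda^j<\infty. \tag{A.2}$$

Each row of $\boldsymbol Z_k$ has norm at most $\|\boldsymbol Z_k\|_F$, which proves (10). ∎

## Appendix B. Proof of Theorem 2

Fix $\beta$ with $\mathrm{sr}(\boldsymbol B)<\beta<q$, and define

$$|\boldsymbol z|\triangleq\sum_{j=0}^\infty\beta^{-j}\|\boldsymbol B^j\boldsymbol z\|.$$

Because $\|\boldsymbol B^j\|^{1/j}\to\mathrm{sr}(\boldsymbol B)$, this is a norm, with $\|\boldsymbol z\|\le|\boldsymbol z|\le\kappa\|\boldsymbol z\|$ for some finite $\kappa$. Shifting the index gives $|\boldsymbol B\boldsymbol z|=\beta|\boldsymbol z|-\beta\|\boldsymbol z\|$. The negative term absorbs the remainder in $g(\bar{\boldsymbol\phi}_\star+\boldsymbol z)-\bar{\boldsymbol\phi}_\star=\boldsymbol B\boldsymbol z+o(\|\boldsymbol z\|)$ for small $\boldsymbol z$. As the $G_i$ are smooth, there are thus $r>0$ and $K\ge1$ such that the ball $\mathcal B=\{\boldsymbol s:|\boldsymbol s-\bar{\boldsymbol\phi}_\star|\le2r\}$ lies in $\mathcal D$ and, for all $\boldsymbol s,\boldsymbol s'\in\mathcal B$ and all $i$,

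$$|g(\boldsymbol s)-\bar{\boldsymbol\phi}_\star|\le\beta|\boldsymbol s-\bar{\boldsymbol\phi}_\star|,\qquad|G_i(\boldsymbol s)-G_i(\boldsymbol s')|\le K|\boldsymbol s-\boldsymbol s'|. \tag{B.1}$$

For $k\ge1$, introduce the Lyapunov function

$$V_k\triangleq\max\big\{|\bar{\boldsymbol\phi}_k-\bar{\boldsymbol\phi}_\star|,\;A\alpha_k\big\},\qquad A\triangleq\frac{K\kappa C}{q-\beta}.$$

By Theorem 1,

$$K|\boldsymbol\phi_{i,k}-\bar{\boldsymbol\phi}_k|\le(q-\beta)V_k,\qquad\text{and hence}\qquad|\boldsymbol\phi_{i,k}-\bar{\boldsymbol\phi}_\star|\le2V_k. \tag{B.2}$$

Suppose that $V_k\le r$. Then $\bar{\boldsymbol\phi}_k$ and all the $\boldsymbol\phi_{i,k}$ lie in $\mathcal B$, and (5), (8), (B.1) and (B.2) give

$$|\bar{\boldsymbol f}_{k+1}-\bar{\boldsymbol\phi}_\star|\le|g(\bar{\boldsymbol\phi}_k)-\bar{\boldsymbol\phi}_\star|+\frac1N\sum_{i=1}^N|G_i(\boldsymbol\phi_{i,k})-G_i(\bar{\boldsymbol\phi}_k)|\le qV_k.$$

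By (9) and (11), the two entries of $V_{k+1}$ then satisfy

$$|\bar{\boldsymbol\phi}_{k+1}-\bar{\boldsymbol\phi}_\star|\le\Big(1-\frac{\rho(1-q)}{k+\rho}\Big)V_k,\qquad A\alpha_{k+1}\le\Big(1-\frac1{k+\rho}\Big)V_k.$$

We have shown that

$$V_k\le r\quad\Longrightarrow\quad V_{k+1}\le\Big(1-\frac{\gamma}{k+\rho}\Big)V_k. \tag{B.3}$$

Set $\delta=r/\kappa$, and choose $k_1\ge1$ with $A\alpha_{k_1}\le r$. Neither constant depends on the initialization. The hypothesis of (12) gives $V_k\le r$, so by induction (B.3) applies at every later iteration. For $n\ge k$,

$$V_n\le r\exp\Big(-\gamma\sum_{m=k}^{n-1}\frac1{m+\rho}\Big)\le r\Big(\frac{k+\rho}{n+\rho}\Big)^{\gamma}.$$

This proves (12), and (B.2) gives the rate at every node. ∎

*Remark.* In [2], the conclusion is phrased for (9) written as a forced system, with $\bar{\boldsymbol f}_{k+1}=g(\bar{\boldsymbol\phi}_k)+\bar{\boldsymbol\xi}_k$ and $\bar{\boldsymbol\xi}_k\to\mathbf 0$. The same estimate gives (12) for an arbitrary vanishing input, with $k_1$ depending on that input. Write $e_k=|\bar{\boldsymbol\phi}_k-\bar{\boldsymbol\phi}_\star|$ and let $0<\epsilon\le r$. For all large $k$ one has $|\bar{\boldsymbol\xi}_k|\le(q-\beta)\epsilon$, so by (B.1),

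$$e_k\le r\quad\Longrightarrow\quad e_{k+1}\le\big(1-(1-q)\alpha_{k+1}\big)\max\{e_k,\epsilon\}.$$

Taking $\epsilon=r$ shows that the bound $e_k\le r$ persists once it holds at a late enough iteration. Since $\sum_k\alpha_k=\infty$, the error then falls to at most any given $\epsilon$ and stays there.
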